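# Limit Points of the Nonconvex Inexact APG Algorithm: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonconvex inexact accelerated proximal gradient (niAPG) algorithm accepts an extrapolated point if its objective value does not exceed the largest of the last $q+1$ values. Its main convergence theorem asserts that every limit point of the iterates is critical. However, we show that this is false for every $q\ge1$, even with a smooth objective and exact steps, so the theorem cannot be proved in its stated generality. In this paper, we give a short proof of a corrected theorem. The full conclusion holds for $q=0$. It also holds for every $q$ once the acceptance threshold gives any positive weight to the current objective value. For the unmodified algorithm, the $O(1/K)$ rate and criticality along an explicit subsequence remain valid. The proof rests on one inequality, treats exact and inexact steps together, and needs no subdifferential calculus.

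## 1 Introduction

Many learning problems take the composite form
$$\min_{x\in\mathbb R^d}F(x)\equiv f(x)+g(x),\tag{1}$$
with a smooth loss $f$ and a possibly nonsmooth regularizer $g$. Without convexity, accelerated proximal gradient (APG) methods are usually equipped with a safeguard against poor extrapolation. Li and Lin [2015] use a second proximal step for this purpose. The niAPG algorithm of Yao et al. [2017] saves that step by first comparing the extrapolated point with the last $q+1$ iterates.

The main theorem of Yao et al. is the following. It is their Theorem 4.1 for exact steps, and their Theorem 4.4 for inexact steps with convex $g$.

> **Claim.** The niAPG iterates possess a limit point, and each limit point is critical for (1).

We do not prove the Claim as printed, because it is false. Instead, we determine exactly when it holds. Let the acceptance threshold put weight $\gamma\in[0,1]$ on the current objective value, so that niAPG is the case $\gamma=0$.

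| | $\gamma=0$ (niAPG) | $0<\gamma\le1$ |
|---|---|---|
| $q=0$ | Claim holds | Claim holds |
| $q\ge1$ | Claim fails, but some limit point is critical | Claim holds |

All the positive statements follow from one short argument, which also allows inexact steps when $g$ is nonconvex. The failing case includes $q=5$, the value used in the experiments of Yao et al.

Section 2 recalls the algorithm and earlier analyses. Section 3 gives the basic inequality, and Section 4 derives convergence from it. The counterexample is in Section 5, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Related Work

We keep the assumptions of Yao et al. [2017]. The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$, and $g$ is proper and lower semicontinuous. The sum $F$ is bounded below and coercive, meaning that $F(x)\to\infty$ as $\|x\|\to\infty$. No convexity is assumed.

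**Algorithm 1** (niAPG when $\gamma=0$). Choose $\eta\in(0,1/L)$, an integer $q\ge0$ and $\gamma\in[0,1]$. Set $x_0=x_1=0$. For $k=1,2,\dots$:

1. Set $y_k=x_k+\theta_k(x_k-x_{k-1})$, where $\theta_k=\frac{k-1}{k+2}$.
2. Set $\Delta_k=\max_{t\in I_k}F(x_t)$, where $I_k=\{\max(1,k-q),\dots,k\}$.
3. Set $v_k=y_k$ if $F(y_k)\le\gamma F(x_k)+(1-\gamma)\Delta_k$, and $v_k=x_k$ otherwise.
4. Find $x_{k+1}$ with $h_k(x_{k+1})\le\min h_k+\varepsilon_k$, where
$$h_k(x)=\tfrac12\|x-v_k+\eta\nabla f(v_k)\|^2+\eta g(x).$$

We use the convention $0\cdot\infty=0$. The errors satisfy $\varepsilon_k\ge0$ and $c\equiv\sum_k\varepsilon_k<\infty$. This covers exact steps, as well as the summable duality gaps used by Yao et al. When $q=0$, the value of $\gamma$ has no effect. Throughout, let
$$\rho=\frac1\eta,\qquad \alpha=\frac{\rho-L}{2},\qquad a_k=\|x_{k+1}-v_k\|^2,\qquad \phi(k)\in\arg\min_{t\in I_k}a_t .$$

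Yao et al. show that $a_{\phi(k)}\to0$. They then treat an arbitrary limit point as though $a_k\to0$ along a subsequence leading to it. This is justified for $q=0$, where $\phi(k)=k$, but not for larger $q$. The case $q=0$ is also proved by Li et al. [2017, Theorem 1].

The maximum rule goes back to Grippo et al. [1986]. Without extrapolation, it does yield critical limit points, by a backward induction through the window [Wright et al., 2009; Kanzow and Mehlitz, 2022; Jia and Wang, 2027]. That induction relies on each step starting at $x_k$. In niAPG the step starts at $v_k$, and $F(v_k)$ can be much larger than $F(x_k)$. The convex combination in step 3 is borrowed from the smooth line search of Amini et al. [2014].

The closest predecessor of our limiting argument is Pauwels [2024, Lemma 3 and Theorem 4], who treats the exact proximal gradient method without extrapolation. He passes to the limit in the proximal step by lower semicontinuity, obtains a fixed point, and deduces a global quadratic lower bound on $F$. We use the same idea, and reach such a bound directly.

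## 3 Sufficient Decrease for Nonconvex Problems

### 3.1 One Inequality for the Proximal Step

The following is all that we need to know about step 4.

**Proposition 3.1.** *For every $k\ge1$ and every $u\in\mathbb R^d$,*
$$F(x_{k+1})+\alpha a_k\le F(u)+\frac{\rho+L}{2}\|u-v_k\|^2+\rho\varepsilon_k.\tag{2}$$

Inequalities of this type are standard; compare [Beck and Teboulle, 2009, Lemma 2.3] and [Themelis et al., 2018]. The saving comes from leaving $u$ free. Setting $u=v_k$ gives descent, while fixing $u$ and letting $k\to\infty$ gives criticality.

### 3.2 Nonmonotone Update

We absorb the errors by the usual device of adding their tail to the objective:
$$E_k=F(x_k)+\rho\sum_{t\ge k}\varepsilon_t,\qquad M_k=\max_{t\in I_k}E_t.$$
By (2), $F(x_k)$ is finite for $k\ge2$. Hence $M_k$ is finite for $k\ge q+2$, even if $F(x_1)=\infty$.

**Proposition 3.2.** *If $M_k<\infty$, then $E_{k+1}\le M_k-\alpha a_k$ and $M_{k+1}\le M_k$. Moreover, with $0^0=1$,*
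$$M_k-M_{k+q+1}\ \ge\ \alpha\max\big(\gamma^q a_k,\ a_{\phi(k+q)}\big).\tag{3}$$

Thus the smallest step in each window is always controlled, and every step is controlled when $\gamma^q>0$. Jia and Wang [2027, Proposition 5.1] obtain a related estimate over one window for the method without extrapolation.

## 4 Convergence Analysis

**Definition 4.1** ([Attouch et al., 2013]). Let $g(x)$ be finite. The *Fréchet subdifferential* $\hat\partial g(x)$ consists of the vectors $p$ such that $g(u)\ge g(x)+p^\top(u-x)+o(\|u-x\|)$ as $u\to x$. The *limiting subdifferential* $\partial g(x)$ consists of the limits of $p_j\in\hat\partial g(u_j)$ with $u_j\to x$ and $g(u_j)\to g(x)$. The point $x$ is *critical* if $0\in\nabla f(x)+\partial g(x)$.

We only use the immediate inclusion $\hat\partial g(x)\subseteq\partial g(x)$.

### 4.1 Exact and Inexact Proximal Steps

**Theorem 4.1.** *The iterates of Algorithm 1 are bounded, and so have a limit point. Moreover:*

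*(i) If $q=0$ or $\gamma>0$, every limit point of $\{x_k\}$ is critical.*

*(ii) For all $q$ and $\gamma$, every limit point of $\{x_{\phi(k)+1}\}$ is critical.*

*(iii) For all $q$ and $\gamma$, if $F(x_k)$ converges, every limit point of $\{x_k\}$ is critical.*

*In each case, the limit point $x_*$ satisfies*
$$F(x_*)\le F(u)+\frac{\rho+L}{2}\|u-x_*\|^2\quad\text{for all }u.\tag{4}$$

For $q=0$ and exact steps, the argument takes two sentences. Inequality (2) at $u=v_k$ gives $F(x_{k+1})+\alpha a_k\le F(x_k)$, so the iterates are bounded and $a_k\to0$. The same inequality at a fixed $u$ then gives (4) in the limit, and (4) implies criticality by Definition 4.1.

Several stages of the customary analysis are therefore unnecessary. We construct no subgradients at the iterates and use no closedness property of $\partial g$, unlike [Attouch et al., 2013; Li and Lin, 2015]. Compared with [Yao et al., 2017], we need neither a proof that $F(x_k)\to F(x_*)$ along the subsequence, nor a fixed-point lemma, nor a second proof for inexact steps. The formula for $y_k$ plays no role.

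### 4.2 Convergence Rate

**Proposition 4.2.** *Suppose that $F(x_1)<\infty$. For all $q$, $\gamma$ and $K\ge1$,*
$$\min_{k\le K}a_{\phi(k)}=\min_{k\le K}a_k\le\frac{2(q+1)\big(F(x_1)-\inf F+\rho c\big)}{(\rho-L)K}.$$

With exact steps, $a_k$ is the squared proximal gradient residual at $v_k$. We thus recover the rate in Proposition 4.3 of Yao et al. [2017], with the same constant.

## 5 Counterexample

In this section, we show that the condition in Theorem 4.1(i) cannot be weakened.

**Theorem 5.1.** *There is a coercive function $f:\mathbb R^3\to\mathbb R$, bounded below and with $\frac45$-Lipschitz gradient, that has the following property. Run niAPG with $g=0$, $\eta=1$, exact steps and any $q\ge1$. Then*
$$\|\nabla f(x_k)\|\ge\tfrac1{75}\quad\text{for every odd }k>400.$$
*In particular, $\{x_k\}$ has a limit point that is not critical.*

The iterates will travel around a regular polygon. Its vertices lie on a plateau, and the midpoints of its sides lie on the slopes of small wells. Each well turns the velocity, and momentum then carries the iterate back onto the plateau. The test permits this climb because the window still contains the previous visit to the plateau. A third coordinate lets the iterates reach the polygon without meeting a well on the way.

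Attracting cycles [Lessard et al., 2016] and cycles on regular polygons [Goujaud et al., 2023] have been used earlier as counterexamples for the heavy-ball method. Here we must also handle the acceptance test and the varying momentum $\theta_k$.

### 5.1 Construction

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and call the two components of a point its *planar part* and its *height*. Let
$$n=400,\qquad \tau=\frac{n-1}{2},\qquad \omega=e^{2\pi\mathrm i/64},\qquad s=|\omega-1|\in(0.09,\,0.1).$$

**Polygon.** Define three $64$-periodic sequences, indexed by $j\in\mathbb Z$, by $A_0=-\tau$ and
$$A_{j+1}=A_j+2\omega^{j+1},\qquad B_j=A_j+\omega^{j+1},\qquad C_j=B_j+\tfrac12(\omega^{j+1}-\omega^j).$$
The $A_j$ are the vertices of a regular polygon with side $2$, and the $B_j$ are the midpoints of its sides. Since $A_j-B_{j-1}=\omega^j$, substitution gives
$$\tfrac13(2A_j-B_{j-1})+\tfrac23C_j=B_j,\qquad 2B_j-A_j=A_{j+1},\tag{5}$$
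$$|B_j-C_j|=\tfrac s2,\qquad |2A_j-B_{j-1}-C_j|=\tfrac{3s}2.\tag{6}$$

**Objective.** Let $S_j=\{C_j\}\times[0,\tau]$. The $j$th *well* is the set of points at distance at most $\frac12$ from $S_j$. Put
$$w=n(n+1)\,\tau\,(-1,1)\in\mathbb C\times\mathbb R,\qquad R=\|w\|/12>10^6 .$$
With $t_+=\max(t,0)$, define
$$\psi(r)=-\frac23\int_r^\infty\min\big(t,(\tfrac12-t)_+\big)\,dt\qquad(r\ge0),$$
$$f(x)=\frac25\big(\|x\|-R\big)_+^2+\sum_{j=0}^{63}\psi\big(\operatorname{dist}(x,S_j)\big).\tag{7}$$
We start at $x_0=x_1=w/2$. Replacing $f$ by $f(\cdot+w/2)$ translates the whole run to the prescribed start $x_0=x_1=0$.

Call $x$ *flat* if $\|x\|\le R$ and $x$ lies in no well. At a flat point, $f=0$ and $\nabla f=0$.

**Lemma 5.2.** *The function (7) is coercive and bounded below, and its gradient is $\frac45$-Lipschitz. For $x=(z,\zeta)$ with $\zeta\in[0,\tau]$:*

*(i) If $|z-A_j|\le\frac14$, then $x$ is flat.*

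*(ii) If $|z-C_j|\le\frac14$, then $f(x)<0$ and $\nabla f(x)=\big(\frac23(z-C_j),\,0\big)$.*

### 5.2 Consequences

In this example $g$ is convex, $F$ is continuous and the steps are exact. It therefore contradicts Theorems 4.1 and 4.4 and Corollary 4.8 of Yao et al. [2017]. Their rate for $a_{\phi(k)}$ is unaffected. Indeed, every other extrapolated point is eventually flat, passes the test with equality, and gives $a_k=0$.

## 6 Conclusion

We proved that Algorithm 1 guarantees criticality of all limit points if and only if $q=0$ or $\gamma>0$. The positive direction follows from one inequality, for exact and inexact steps alike. For niAPG with $q\ge1$, there are two remedies that need no extra proximal step: report $x_{\phi(K)+1}$ in place of $x_{K+1}$, or take $\gamma>0$. We have not studied the effect of $\gamma$ on running time in practice.

## A Proof

### A.1 Proposition 3.1

Let $m(u)=f(v_k)+\nabla f(v_k)^\top(u-v_k)+\frac\rho2\|u-v_k\|^2+g(u)$, which differs from $\rho h_k(u)$ by a constant. The first-order Taylor remainder of $f$ is at most $\frac L2\|u-v_k\|^2$ in absolute value, so
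$$F(u)+\frac{\rho-L}2\|u-v_k\|^2\le m(u)\le F(u)+\frac{\rho+L}2\|u-v_k\|^2.$$
In particular, the lower semicontinuous function $h_k$ is coercive, and step 4 is well defined. That step gives $m(x_{k+1})\le m(u)+\rho\varepsilon_k$. Apply the lower bound at $x_{k+1}$ and the upper bound at $u$. ∎

### A.2 Proposition 3.2

In both branches of step 3, $F(v_k)\le\gamma F(x_k)+(1-\gamma)\Delta_k$. Also $\Delta_k+\rho\sum_{t\ge k}\varepsilon_t\le M_k$, because the tails are nonincreasing. Hence (2) with $u=v_k$ gives
$$E_{k+1}\le\gamma E_k+(1-\gamma)M_k-\alpha a_k\le M_k-\alpha a_k.\tag{8}$$
Thus $M_{k+1}\le M_k$, and the same holds at every later index. For $t\ge k$, using $M_t\le M_k$ in (8) at index $t$ yields
$$M_k-E_{t+1}\ge\gamma\,(M_k-E_t)+\alpha a_t.$$
Both terms on the right are nonnegative. So $M_k-E_{t+1}$ is at least $\alpha a_t$, and by induction at least $\alpha\gamma^{t-k}a_k$. Taking the minimum over $t=k,\dots,k+q$ gives (3). ∎

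### A.3 Theorem 4.1

For $k\ge q+2$, the sequence $M_k$ is finite and nonincreasing, and $\inf F\le F(x_k)\le M_k$. Hence $M_k$ converges, and $\{x_k\}$ is bounded by coercivity.

By (3), $a_{\phi(k)}\to0$ always, and $a_k\to0$ in case (i). In case (iii), $E_k$ and $M_k$ have the same limit, so $a_k\to0$ by (8). In each case, the limit point is therefore $x_*=\lim_jx_{k_j+1}$ for some $k_j\to\infty$ with $a_{k_j}\to0$. Then $v_{k_j}\to x_*$ as well. For any fixed $u$, lower semicontinuity and (2) give
$$F(x_*)\le\liminf_jF(x_{k_j+1})\le F(u)+\frac{\rho+L}2\|u-x_*\|^2,$$
which is (4). As $F$ is proper, $F(x_*)$ is finite. Expanding $f$ at $x_*$ in (4),
$$g(u)\ge g(x_*)-\nabla f(x_*)^\top(u-x_*)-\big(\tfrac\rho2+L\big)\|u-x_*\|^2.$$
Thus $-\nabla f(x_*)\in\hat\partial g(x_*)\subseteq\partial g(x_*)$. ∎

### A.4 Proposition 4.2

The two minima agree because $\phi(k)\le k$ and $a_{\phi(k)}\le a_k$. Call their value $a$. Let $N=\lceil K/(q+1)\rceil$ and $l=1+(N-1)(q+1)$, so that $l\le K$. Applying (3) to $N-1$ consecutive windows gives $M_l\le M_1-(N-1)\alpha a$. By (8),
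$$\inf F\le E_{l+1}\le M_l-\alpha a\le M_1-N\alpha a.$$
Finally, $M_1=F(x_1)+\rho c$ and $N\ge K/(q+1)$. ∎

### A.5 Lemma 5.2

The vertices nearest to $B_l$ are $A_l$ and $A_{l+1}$, at distance $1$. The midpoints form a regular polygon with side $|1+\omega|\ge2-s$. By (6),
$$|A_j-C_l|>0.95\ \text{ for all }j,l,\qquad |C_j-C_l|>1.8\ \text{ for }j\not\equiv l \pmod{64}.$$
Since $|A_j|\le\tau+128$, the wells and the points in (i) all have norm less than $1000$. Hence (i) holds, and the $64$ wells together with $\{\|x\|\ge R\}$ are pairwise disjoint closed sets. Each term of (7) vanishes outside the corresponding set. Part (ii) follows because $\psi(r)<0$ and $\psi'(r)=\frac23r$ on $[0,\frac14]$. As $\psi$ is bounded, $f$ is coercive and bounded below.

Each term of (7) has the form $\chi(\operatorname{dist}(x,S))$, where $S$ is closed and convex, $\chi'(0)=0$, and $\chi'$ is $\frac45$-Lipschitz. Its gradient is $\Phi(x-P_Sx)$, where $P_S$ is the projection onto $S$, $\Phi(p)=\chi'(\|p\|)\,p/\|p\|$ and $\Phi(0)=0$. For vectors $p,\tilde p$ with norms $r,\tilde r$ and angle $\beta$,
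$$\begin{aligned}\|\Phi(p)-\Phi(\tilde p)\|^2&=\big(\chi'(r)-\chi'(\tilde r)\big)^2+2\chi'(r)\chi'(\tilde r)(1-\cos\beta)\\&\le\big(\tfrac45\big)^2\big[(r-\tilde r)^2+2r\tilde r(1-\cos\beta)\big]=\big(\tfrac45\big)^2\|p-\tilde p\|^2.\end{aligned}$$
The map $x\mapsto x-P_Sx$ is nonexpansive, so each term has a $\frac45$-Lipschitz gradient. Every point has a neighborhood on which all terms but at most one vanish. Thus $\nabla f$ is locally $\frac45$-Lipschitz, and subdividing segments gives the same constant globally. ∎

### A.6 Theorem 5.1

Here step 4 reads $x_{k+1}=v_k-\nabla f(v_k)$, and $\eta=1<1/L=\frac54$.

**Reaching the polygon.** Let $\lambda_k=\frac1{k(k+1)}$. For $k\ge2$,
$$\lambda_k+\theta_k(\lambda_k-\lambda_{k-1})=\lambda_k-\frac{2}{k(k+1)(k+2)}=\lambda_{k+1}.\tag{9}$$
We claim that $x_k=\lambda_kw$ and $f(x_k)\ge0$ for $2\le k\le n$.

First, $v_1=x_1=w/2$ has norm $6R$, so $\nabla f(v_1)=w/3$. Thus $x_2=w/6$, and $f(x_2)>0$.

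Suppose the claim holds up to some $k$ with $2\le k<n$. Since also $x_1=\lambda_1w$, (9) gives $y_k=\lambda_{k+1}w$, which has norm at most $R$. If $k+1<n$, its height is at least $\tau+1$. If $k+1=n$, it equals $(A_0,\tau)$. In both cases $y_k$ is flat. It is accepted, since $f(y_k)=0\le f(x_k)$, and $x_{k+1}=y_k$. This proves the claim. In particular,
$$x_{n-1}=(B_{-1},\tau+1),\qquad x_n=(A_0,\tau).$$

**Following the polygon.** Let $z_k$ be the planar part of $x_k$, and let $\xi=0.01$. For $j\ge0$ and $k=n+2j$, write
$$z_k=A_j+e_j,\qquad z_{k-1}=B_{j-1}+b_j.$$
We show by induction on $j$ that $x_{k-1}$ and $x_k$ have the same heights as $\lambda_{k-1}w$ and $\lambda_kw$, and that
$$|e_j|\le3\xi,\qquad |e_j-2b_j|\le4\xi.\tag{10}$$
This holds for $j=0$, where $e_0=b_0=0$. Assume it for $j$. Then $x_k$ is flat by Lemma 5.2(i), and
$$|b_j|\le3.5\,\xi,\qquad |2e_j-b_j|=\tfrac12\,|3e_j+(e_j-2b_j)|\le6.5\,\xi.$$
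Note also that $1-\theta_t=\frac3{t+2}<\frac34\xi$ for all $t\ge n$.

*Iteration $k$.* We have $|z_k-z_{k-1}|\le1+6.5\,\xi<\frac43$. So the planar part of $y_k$ is
$$2z_k-z_{k-1}+r=(2A_j-B_{j-1})+(2e_j-b_j+r)\quad\text{for some }r\text{ with }|r|\le\xi.$$
By (6), its distance from $C_j$ is at most $0.15+7.5\,\xi<\frac14$. By (9), the height of $y_k$ is that of $\lambda_{k+1}w$, which lies in $[0,\tau]$. Lemma 5.2(ii) gives $f(y_k)<0=f(x_k)$, so $y_k$ is accepted. The gradient step keeps the height and maps the planar part $z$ to $\frac13z+\frac23C_j$. By (5),
$$b_{j+1}=\tfrac13(2e_j-b_j+r),\qquad |b_{j+1}|\le2.5\,\xi.\tag{11}$$

*Iteration $k+1$.* Now $|z_{k+1}-z_k|\le1+5.5\,\xi<\frac43$. By (5) and (11), the planar part of $y_{k+1}$ is $A_{j+1}+e$, where
$$e=2b_{j+1}-e_j+r'=\tfrac13(e_j-2b_j+2r)+r'\quad\text{for some }r'\text{ with }|r'|\le\xi.$$
The second expression gives $|e|\le3\xi$, and the first gives $|e-2b_{j+1}|\le4\xi$. The height of $y_{k+1}$ is that of $\lambda_{k+2}w$, so $y_{k+1}$ is flat by Lemma 5.2(i). Since $q\ge1$,
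$$f(y_{k+1})=0=f(x_k)\le\Delta_{k+1}.$$
Hence $y_{k+1}$ is accepted, $x_{k+2}=y_{k+1}$ and $e_{j+1}=e$. This completes the induction.

**A noncritical limit point.** By (6) and (11), for every $j\ge0$,
$$0.02\le\tfrac s2-2.5\,\xi\le|z_{n+2j+1}-C_j|\le\tfrac s2+2.5\,\xi<\tfrac14.$$
Lemma 5.2(ii) gives $\|\nabla f(x_{n+2j+1})\|\ge\frac23\cdot0.02=\frac1{75}$. These iterates are bounded, so they have a limit point $x_*$, and $\|\nabla f(x_*)\|\ge\frac1{75}$ by continuity. As $g=0$, the point $x_*$ is not critical. ∎
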